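# Global Optimality of Dual-Sequence Inverter Voltage Support up to a Sharp Unbalance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Pal and Jabr found the global optimum of inverter dynamic voltage support (DVS) when the negative-sequence current is held at zero. This paper removes that restriction. We consider one inverter in sinusoidal steady state on a resistive-inductive Thévenin grid with equal, uncoupled sequence impedances. Both sequence currents are chosen to maximize $|V^+|^2-\kappa|V^-|^2$, $\kappa\ge0$, under strictly feasible phase current, average power and synchronization limits. We prove that the global optimum is unique, and is an explicit function of the solution of a five-variable convex program, whenever the grid unbalance factor is at most a closed-form threshold $\Gamma$. The threshold equals 1 for $\kappa\le1$ and always exceeds $1/3$. It is sharp for $\kappa>1$: each unbalance factor in $(\Gamma,1]$ admits a sag angle and limits with several optima. Without a lower power limit, the result holds for all weights and all unbalance factors below 1. For unbalance factors below 1 and the power limits of the earlier work, we also determine exactly when its solution remains optimal.

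## I. Introduction

Most grid faults are asymmetrical. An inverter riding through one can raise the positive-sequence voltage at the point of common coupling (PCC), and it can also lower the negative-sequence voltage. The two actions share the same three phase legs and the same dc source, so they have to be optimized together.

Camacho *et al.* [1] derived strategies for several sequence-voltage objectives from first-order conditions under a current limit. Guo, Pal and Jabr [2, Theorem 3] added active power and synchronization limits. With zero negative-sequence current, they proved that the positive-sequence voltage has a unique global maximizer, which falls into one of three stages S1–S3. They later gave a model-free implementation [3], and solved the opposite problem, in which the positive-sequence current is zero [4]. The optimal coordination of the two sequences is named as future work in [4, Sec. II-C]. More recently, Streitmatter, Joswig-Jones and Zhang [5], [6] proved that a balanced current-limited converter has a convex output region in any two of $P$, $Q$ and $|V|^2$.

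These results leave three difficulties.

- The global guarantees in [2]–[6] concern one current phasor confined to a disc. With two phasors there are three different phase limits, all depending on the relative angle.
- Strong duality for complex quadratic programs with two constraints [7], and the tightness test for four homogeneous constraints [8], do not cover the six constraints that arise.
- They do not tell whether zero negative-sequence current is optimal, even when only the positive-sequence voltage matters.

For the model of Section II, our contributions are as follows.

- We prove uniqueness and a zero duality gap for the joint problem up to an explicit unbalance threshold (Theorem 2). The optimum of [2] is the special case of a balanced grid. To our knowledge, this is the first global optimality theorem for the joint problem with all these limits.
- We show that no larger threshold in $[0,1]$ is valid for all sag angles and limits (Theorem 3).
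- For unbalance factors below 1, we give a closed-form necessary and sufficient condition for the solution of [2] to remain optimal (Theorem 1). In S3 it fails under every nonzero unbalance.

Proving exactness by excluding a singular Lagrangian Hessian is a known idea. It goes back to the "hard case" of trust-region problems [9], and related dual conditions appear in [10], [11]. The new step is to find the range of unbalance over which this case can be excluded for DVS.

Section II states the problem and Section III re-examines positive-sequence support. Section IV contains the main results. Sections V and VI cover implementation and examples, and the proofs are in the appendices.

## II. Problem Statement

### A. Grid Modeling

A three-wire inverter is connected to a Thévenin source through $Z=r+jx=ze^{j\phi}$, with $r,x>0$. The impedance is the same in both sequences and does not couple them. Write $c:=\cos\phi\in(0,1)$.

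The phase-a sequence phasors of the grid voltage, PCC voltage and injected current are $E=(V_g,E^-)^T$, $V=(V^+,V^-)^T$ and $I=(I^+,I^-)^T$, where $V_g>0$ fixes the angle reference. They satisfy
$$V=E+ZI.\tag{1}$$
The *grid unbalance factor* is $\delta:=|E^-|/V_g$. A balanced sag has $\delta=0$, and the complete collapse of one line-to-line voltage gives $\delta=1$.

### B. Inverter Modeling

Let $a:=e^{j2\pi/3}$. The three phase current amplitudes are $|I^++a^kI^-|$, $k=0,1,2$. With $^*$ denoting the conjugate transpose, the average active power is
$$P=\tfrac32\operatorname{Re}(I^*V).\tag{2}$$

The synchronization requirement of [2] is that a phasor solution exist with the positive-sequence PCC angle in $[-90^\circ,90^\circ]$. Given (1), this reads $\operatorname{Re}V^+\ge0$. As in [4], the negative-sequence angle is unrestricted.

### C. Dual-Sequence Voltage Support

For a weight $\kappa\ge0$, the dual-sequence optimal DVS problem is
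$$\textbf{d-ODVS:}\qquad\max_{I\in\mathbb C^2}\ f:=|V^+|^2-\kappa|V^-|^2\tag{3a}$$
subject to
$$|I^++a^kI^-|\le\overline I,\quad k=0,1,2,\tag{3b}$$
$$\underline P\le P\le\overline P,\tag{3c}$$
$$\operatorname{Re}V^+\ge0.\tag{3d}$$
The limits $\overline I$ and $\overline P$ are finite, and $\underline P=-\infty$ is allowed. We assume the following throughout.

**A1.** Some current satisfies (3b)–(3d) strictly.

In the setting of [2], where $\overline I>0$ and $\underline P\le0<\overline P$, A1 holds automatically: take $I=(\epsilon,0)^T$ with $\epsilon>0$ small. A1 also permits a delivery obligation $\underline P>0$. Adding the constraint $I^-=0$ gives the program of [2].

We will use the scaled variables $u=(u_1,u_2)^T:=ZI$, $\rho:=z\overline I$ and
$$p(u):=\tfrac{2z}{3}P=c\|u\|^2+\operatorname{Re}(e^{j\phi}u^*E).\tag{4}$$
The limits $\underline p$ and $\overline p$ are scaled in the same way.

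## III. Revisiting Positive-Sequence Support

### A. Preliminaries

Let $\underline P\le0<\overline P$, let $I^\circ$ be the optimum of [2], and put $W_0:=\sqrt{V_g^2+8r\overline P/3}$. In the grid reference frame, the three stages are
$$I^\circ=\begin{cases}\overline Ie^{-j\phi},&\text{S1: if }\ \tfrac23\overline P\ge cV_g\overline I+r\overline I^2,\\[1mm] \dfrac{W_0e^{-2j\phi}-V_g}{2r},&\text{S3: if this has modulus at most }\overline I,\\[2mm] \overline I\exp\Big(-j\arccos\dfrac{2\overline P/3-r\overline I^2}{V_g\overline I}\Big),&\text{S2: otherwise.}\end{cases}\tag{5}$$
Appendix C derives (5) from Theorem 2. The change of frame makes S2 explicit, whereas it is implicit in [2].

Write $I^\circ=|I^\circ|e^{-j\psi}$ with $0<\psi<\pi$, and define
$$\nu^\circ:=\frac{\sin(\psi-\phi)}{\sin\psi},\qquad \mu^\circ:=1-2c\nu^\circ+\frac{V_g\sin\phi}{z|I^\circ|\sin\psi}.\tag{6}$$

### B. (Sub)optimality Analysis

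**Theorem 1.** *Let $\underline P\le0<\overline P$, $\delta<1$ and $\kappa\ge0$. The current $(I^\circ,0)^T$ is a global optimum of d-ODVS if and only if*
$$2\max_{k=0,1,2}\operatorname{Re}\frac{a^k(\kappa+\nu^\circ e^{j\phi})E^-}{ZI^\circ}\le\mu^\circ,\tag{7}$$
*and it is then the only one. In particular:*

1. *In S1, (7) reads $2\kappa\max_k\operatorname{Re}(a^kE^-)\le V_g+z\overline I$.*
2. *In S3, (7) holds if and only if $E^-=0$.*

Part 2 applies even when $\kappa=0$. An inverter that is short of dc power can absorb active power in the negative sequence and deliver it in the positive sequence, and S3 leaves spare current for doing so.

## IV. Optimal Dual-Sequence Voltage Support

The objective (3a) is convex in $I^+$ and is being maximized. The lower power limit also removes a ball from the feasible set. Thus d-ODVS has two sources of nonconvexity.

### A. Dual Program

Attach multipliers $\mu_0,\mu_1,\mu_2\ge0$ to (3b), $\nu\in\mathbb R$ to (3c), and $\tau\ge0$ to (3d). If $\underline P=-\infty$, require $\nu\ge0$. Let $\Lambda$ be the set of these vectors $\lambda=(\mu_0,\mu_1,\mu_2,\nu,\tau)$. Define
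$$\mu:=\sum_k\mu_k,\quad m:=\sum_k\mu_ka^k,\quad h:=\nu e^{j\phi},\quad\alpha:=1-2c\nu,\quad\beta:=\kappa+2c\nu,$$
$$H:=\begin{pmatrix}\mu-\alpha&m\\ \bar m&\mu+\beta\end{pmatrix},\qquad b:=\begin{pmatrix}(1+\tau-h)V_g\\-(\kappa+h)E^-\end{pmatrix}.\tag{8}$$
Let $\sigma(\nu):=\nu\overline p$ for $\nu\ge0$ and $\sigma(\nu):=\nu\underline p$ for $\nu<0$. The dual program minimizes the convex function
$$g(\lambda):=V_g^2-\kappa|E^-|^2+\mu\rho^2+2\sigma(\nu)+2\tau V_g^2+b^*H^{-1}b\tag{9}$$
over $\{\lambda\in\Lambda:H\succ0\}$.

### B. Optimality Analysis

Define the threshold
$$\Gamma:=\begin{cases}1,&0\le\kappa\le1,\\[1mm] \sqrt{\dfrac{(\kappa-1)^2+8c^2(\kappa+1)}{(\kappa-1)^2+8c^2\kappa(\kappa+1)}},&\kappa>1.\end{cases}\tag{10}$$

**Theorem 2.** *Assume A1 and one of the following conditions:*

- **U1:** $\delta\le\Gamma$;
- **U2:** $\delta<1$ *and* $\underline P=-\infty$.

*Then the dual program has a minimizer, and d-ODVS has a unique global optimum $u^\star=ZI^\star$, with $f(u^\star)=\min g$. Evaluating (8) at any dual minimizer gives*
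$$I^{+\star}=\frac{(\mu+\beta)b_1-mb_2}{Z\det H},\qquad I^{-\star}=\frac{(\mu-\alpha)b_2-\bar mb_1}{Z\det H}.\tag{11}$$
*Moreover, every feasible $u$ satisfies*
$$f(u)\le f(u^\star)-(u-u^\star)^*H(u-u^\star).\tag{12}$$

Condition U1 depends only on the weight, the $r/x$ ratio and the unbalance factor. It places no restriction on the sag depth, the sag angle or the grid strength. For $\kappa\le1$, which includes the objective of [2], it covers all of $0\le\delta\le1$.

When no current limit binds, S3 has the following counterpart.

**Corollary 1.** *Let $\kappa=0$ and $W:=\sqrt{V_g^2+|E^-|^2+8r\overline P/3}$. The current*
$$I^+=\frac{We^{-2j\phi}-V_g}{2r},\qquad I^-=-\frac{E^-}{2r}\tag{13}$$
*is the unique optimum if and only if it satisfies (3b). It gives $|V^+|=(V_g+W)/(2c)$.*

The ratio of this voltage to the S3 voltage is $(V_g+W)/(V_g+W_0)$. With enough current capacity, the ratio tends to $(1+\sqrt2)/2\approx1.21$ as $\overline P\to0$ and $\delta\to1$.

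### C. Sharpness of the Threshold

**Theorem 3.** *Fix any $V_g,r,x>0$ and $\kappa>1$.*

1. *For every $\delta\in(\Gamma,1]$, there are an angle of $E^-$ and finite limits satisfying A1 for which d-ODVS has at least two global optima. If $r\ge x$, one can take $\underline P=0$.*
2. *For $\delta=1$ and $\underline P=-\infty$, there is an instance satisfying A1 with infinitely many global optima.*

Hence, for $0\le\delta\le1$ and any $\kappa\ge0$, the optimum is unique for all sag angles and all strictly feasible limits **if and only if** $\delta\le\Gamma$. The instances in Part 1 have a small ratio $z\overline I/V_g$. For $r<x$ they may have $\underline P>0$, so we do not claim sharpness within the subclass $r<x$, $\underline P\le0$.

### D. Other Voltage Objectives

**Corollary 2.** *Assume A1, and either $\delta\le1/3$ or U2. Then Theorem 2 applies to every $\kappa\ge0$, and its optimum $I^\star(\kappa)$ is continuous in $\kappa$. Furthermore:*

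1. *Let $U$ exceed the least feasible value of $|V^-|$. Maximizing $|V^+|$ subject to (3b)–(3d) and $|V^-|\le U$ has a unique solution, which is $I^\star(\kappa)$ for some $\kappa$.*
2. *Let $J(|V^+|,|V^-|)$ be continuous, nondecreasing in its first argument and nonincreasing in its second. Its maximum under (3b)–(3d) equals its supremum along the curve $I^\star(\kappa)$.*

Part 2 reduces objectives such as $|V^+|-|V^-|$ to a search over one scalar.

## V. Implementation

By a Schur complement, the term $b^*H^{-1}b$ in (9) can be replaced with a scalar $s$ subject to
$$\begin{pmatrix}H&b\\b^*&s\end{pmatrix}\succeq0.$$
Under U1 or U2, Lemma 1 below shows that this $3\times3$ inequality already forces $H\succ0$. One small semidefinite program followed by (11) therefore yields the currents, with no rank-reduction step. If $V^+\ne0$, the positive-sequence references in the PCC frame are $I_{\rm d}+jI_{\rm q}=I^+|V^+|/V^+$.

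## VI. Numerical Examples

We evaluate the formulas on the test system of [2], where $z=0.1$, $r/x=2$ and $\overline I=1.5$ in per unit, and per-unit power corresponds to $2P/3$. These are phasor calculations, not dynamic simulations. On this grid, $\Gamma\approx0.716$ at $\kappa=2$, and $\Gamma$ tends to about $0.368$ as $\kappa\to\infty$.

**Case A.** Here $V_g=0.4$, $E^-=0.3\angle50^\circ$, and S1 is active. By Theorem 1, zero negative-sequence current is optimal exactly when $\kappa\le0.55/(0.6\cos50^\circ)\approx1.43$.

**Case B.** The sag is the same, and $2\overline P/3=0.3816$. Formula (5) gives S2 with $|V^+|\approx0.5157$, which agrees with the value computed numerically in [2]. For $\kappa=0$, the two sides of (7) are about $3.01$ and $0.90$, so this point is suboptimal. For example, $I^+=1.32\angle{-56^\circ}$ and $I^-=0.3\angle244^\circ$ are feasible. They raise $|V^+|$ to $0.519$ and lower $|V^-|$ from $0.300$ to $0.278$.

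**Case C.** Here $V_g=0.08$ and $2\overline P/3=0.0924$, and we add a negative-sequence voltage $|E^-|=0.08$. The current (13) has $|I^+|+|I^-|\approx1.44<\overline I$, so it is optimal for $\kappa=0$. It raises $|V^+|$ from the S3 value $0.156$ to $0.164$.

## VII. Conclusion

For one inverter on a sequence-decoupled Thévenin grid with strictly feasible limits, joint support of both sequences has a unique global optimum up to the threshold (10), and a small convex program finds it. Above the threshold, uniqueness can fail. Negative-sequence current can help even when only the positive-sequence voltage is rewarded. The analysis is static. It does not cover controller dynamics, double-frequency power ripple, phase overvoltage limits or sequence-coupled impedances.

## Appendix A: Proof of Theorem 2

**Lemma 1.** *Let $\mu_k,\tau\ge0$ and $\nu\in\mathbb R$. Suppose that $\delta\le\Gamma$, or that $\delta<1$ and $\nu\ge0$. If $H$ is positive semidefinite and singular, then $b$ is not in the range of $H$.*

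*Proof.* Since $\alpha+\beta=1+\kappa>0$, we have $\mu+\beta>\mu-\alpha\ge0$. Put $t:=|m|/(\mu+\beta)$. Singularity gives $t^2=(\mu-\alpha)/(\mu+\beta)<1$ and $\mu-\alpha=t|m|$. Because $|m|\le\mu$,
$$\alpha=\mu-t|m|\ge0,\qquad t\beta=|m|-t\mu\le\alpha.\tag{14}$$

The vector $n=(1,-\bar m/(\mu+\beta))^T$ lies in the kernel of $H$, and $|n^*b|\ge|b_1|-t|b_2|$. Direct expansion gives
$$|1-h|^2=\alpha+\nu^2,\qquad|\kappa+h|^2=\kappa\beta+\nu^2,$$
$$|1+\tau-h|^2=|1-h|^2+\tau(\tau+1+\alpha)\ge|1-h|^2.$$
Also $h\ne1$ because $\sin\phi>0$, so $\alpha+\nu^2>0$. To obtain $n^*b\ne0$, it therefore suffices to prove
$$\delta^2t^2(\kappa\beta+\nu^2)<\alpha+\nu^2.\tag{15}$$
Since $\Gamma<1$ for $\kappa>1$, the following three cases are exhaustive.

*i) $\kappa\le1$ and $\delta\le1$.* By (14), $t^2\kappa\beta\le t\kappa\alpha\le t\alpha$. The left side of (15) is thus at most $t(\alpha+\nu^2)$, and $t<1$.

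*ii) $\nu\ge0$ and $\delta<1$.* Now $0\le t\kappa\le t\beta\le\alpha\le1$. Hence $t^2\kappa\beta\le\alpha$, and (15) follows.

*iii) $\kappa>1$, $\nu=-y<0$ and $\delta\le\Gamma$.* Here $\alpha=1+2cy$ and $\beta=\kappa-2cy$. Both equal $\alpha_0:=(\kappa+1)/2$ at $y_0:=(\kappa-1)/(4c)$. Define
$$R(y):=\frac{\kappa\beta+y^2}{\alpha+y^2}=1+2c(\kappa+1)\frac{2y_0-y}{\alpha+y^2}.\tag{16}$$
Then $R(y_0)=(\kappa\alpha_0+y_0^2)/(\alpha_0+y_0^2)=\Gamma^{-2}$. On $[y_0,2y_0]$, the function $R$ decreases strictly from $\Gamma^{-2}$ to 1, and it stays below 1 afterwards. As $t<1$, this proves (15) for $y\ge y_0$.

Now let $0<y<y_0$ and $\Delta:=y_0-y$. Then $1<\alpha<\alpha_0<\beta$ and $\beta-\alpha=4c\Delta$. By (14), $t\le\alpha/\beta$. Using $\alpha\kappa-\beta=2cy(\kappa+1)$ and $\alpha+\beta=\kappa+1$, we obtain
$$t^2R(y)\le\frac{\alpha^2}{\beta^2}R(y)=1+2c(\kappa+1)\frac{y(\alpha\beta-2y\Delta)}{\beta^2(\alpha+y^2)}.$$
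By (16), the right side is less than $R(y_0)$ precisely when
$$N:=y_0\beta^2(\alpha+y^2)-y(\alpha\beta-2y\Delta)(\alpha_0+y_0^2)>0.$$
Regrouping gives
$$N=\alpha\beta(y_0\beta-y\alpha_0)+yy_0\beta(y\beta-y_0\alpha)+2y^2\Delta(\alpha_0+y_0^2).$$
We have $y_0\beta-y\alpha_0\ge\beta\Delta$ and $y\beta-y_0\alpha=\Delta(2cy-1)\ge-\Delta$. Therefore
$$N\ge\Delta\big(\beta^2-yy_0\beta+2y^2y_0^2\big)>0.$$
Thus $t^2R(y)<\Gamma^{-2}$, which proves (15). ∎

*Proof of Theorem 2.* Consider the Lagrangian
$$L(u,\lambda):=f(u)+\sum_k\mu_k\big(\rho^2-|u_1+a^ku_2|^2\big)+2\big(\sigma(\nu)-\nu p(u)\big)+2\tau V_g\operatorname{Re}V^+.$$
For feasible $u$ and $\lambda\in\Lambda$, we have $L\ge f$. Expanding with (4) gives
$$L=f(0)+\mu\rho^2+2\sigma(\nu)+2\tau V_g^2+2\operatorname{Re}(u^*b)-u^*Hu.\tag{17}$$

**Dual attainment.** If $H\succ0$, then $\sup_uL=g(\lambda)$, attained only at $u=H^{-1}b$. Otherwise $\sup_uL=+\infty$. This is clear when $H$ has a negative eigenvalue, and it follows from Lemma 1 in the remaining case.

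Extend $g$ by $+\infty$ accordingly. As a supremum of continuous convex functions of $\lambda$, it is convex and lower semicontinuous on the closed set $\Lambda$. It is finite when the $\mu_k$ are equal and large. A strictly feasible point $u^0$ gives, for some $\epsilon>0$,
$$g(\lambda)\ge L(u^0,\lambda)\ge f(u^0)+\epsilon(\mu+|\nu|+\tau).$$
So $g$ attains its minimum, and $H\succ0$ at every minimizer.

**Feasibility.** Fix a minimizer $\lambda^\star$ and set $u^\star:=H^{-1}b$, which is (11). The function $g-2\sigma$ is smooth near $\lambda^\star$. Its partial derivatives in $\mu_k$, $\tau$ and $\nu$ are, respectively,
$$\rho^2-|u_1^\star+a^ku_2^\star|^2,\qquad2V_g\operatorname{Re}V^{+\star},\qquad-2p(u^\star).$$
Minimality in $\mu_k$ and $\tau$ gives (3b) and (3d), with equality whenever the corresponding multiplier is positive. Minimality in $\nu$ gives $p(u^\star)=\overline p$ if $\nu>0$, $p(u^\star)=\underline p$ if $\nu<0$, and $\underline p\le p(u^\star)\le\overline p$ if $\nu=0$. Hence $u^\star$ is feasible, and $f(u^\star)=L(u^\star,\lambda^\star)=g(\lambda^\star)$.

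**Optimality and uniqueness.** For any feasible $u$, completing the square in (17) yields
$$f(u)\le L(u,\lambda^\star)=f(u^\star)-(u-u^\star)^*H(u-u^\star).$$
This is (12). Since $H\succ0$, the point $u^\star$ is the only optimum. ∎

## Appendix B: Proof of Theorem 3

### A. Proof of Part 1

We rotate $E^-$ through a small angle. If the optimum were always unique, it would move continuously and would have to pass through a point that is not even locally optimal.

**Construction.** By (16), there is $y\in(y_0,2y_0]$ with $R(y)=\delta^{-2}$. Set
$$h:=-ye^{j\phi},\quad q:=(1-h)V_g,\quad\hat q:=q/|q|,\quad E^-(\vartheta):=-\frac{qe^{j\vartheta}}{\kappa+h}.$$
Then $|E^-(\vartheta)|=\delta V_g$. For $w\in\mathbb C^2$, define
$$\mathcal K:=\{w:|w_1+a^kw_2|\le1,\ k=0,1,2\},\qquad\mathcal A:=\{w:w_1+w_2=\hat q\},$$
$$\ell(w):=\operatorname{Re}\big(e^{j\phi}w^*E(0)\big),\qquad T(w):=\operatorname{Re}(jq\bar w_2).$$
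Also put
$$G_0:=e^{j\phi}\big(V_g-E^-(0)\big)=\frac{e^{j\phi}(1+\kappa)q}{(1-h)(\kappa+h)}\ne0.$$

The difference $\ell(\hat q,0)-\ell(0,\hat q)=\operatorname{Re}(G_0/\hat q)$ has the sign of
$$\operatorname{Re}\big(e^{-j\phi}(1-h)(\kappa+h)\big)=\kappa c+(\kappa-1)y-cy^2.$$
This is positive, because $cy\le(\kappa-1)/2$. The function $T$ vanishes at both $(\hat q,0)$ and $(0,\hat q)$, but not on all of $\mathcal A$. Hence $(\ell,T)$ are affine coordinates on the real plane $\mathcal A$.

Choose $\ell_0$ strictly between
$$\ell(0,\hat q)=\frac{|q|(y-\kappa c)}{|\kappa+h|^2}\qquad\text{and}\qquad\ell(\hat q,0)=\frac{V_g^2(c+y)}{|q|}.$$
If $r\ge x$, then $c^2\ge1/2$ and $y\le(\kappa-1)/(2c)<\kappa c$, so we may take $\ell_0=0$.

Let $w^0\in\mathcal A$ have coordinates $(\ell_0,0)$. Then $w^0=\hat q(\xi,1-\xi)$ with $0<\xi<1$, so the constraints $k=1,2$ are slack at $w^0$. Fix $\epsilon>0$ such that
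$$\mathcal Q:=\{w\in\mathcal A:|\ell(w)-\ell_0|\le\epsilon,\ |T(w)|\le\epsilon\}\subset\mathcal K.$$
Fix also an interior point $\hat w$ of $\mathcal K$ with $\ell(\hat w)>\ell_0$.

Take $\rho$ small, $|\vartheta|\le\sqrt\rho$, $\underline p=\rho\ell_0$ and $\overline p=1$, and write $u=\rho w$. All estimates below are uniform in $w\in\mathcal K$ and $\vartheta$. The function $\tilde p(w):=p(\rho w)/\rho$ differs from $\ell$ by $O(\sqrt\rho)$ in both value and gradient. The upper power limit and (3d) are slack. The feasible set is therefore $\{w\in\mathcal K:\tilde p(w)\ge\ell_0\}$, and $\hat w$ verifies A1.

**Location of the optima.** Apply (17) with $\mu_k=\tau=0$ and $\nu=-y$, for which $b=(q,qe^{j\vartheta})^T$. Up to a term independent of $w$,
$$\frac{f(\rho w)}{2\rho}=-D(w)+\vartheta T(w)+O(\rho),$$
where
$$D(w):=y\big(\tilde p(w)-\ell_0\big)+\Big(|q|-\operatorname{Re}\big(q(\bar w_1+\bar w_2)\big)\Big).$$
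Both terms of $D$ are nonnegative on the feasible set. By the intermediate value theorem, each side $T=\pm\epsilon$ of $\mathcal Q$ contains a point with $\tilde p=\ell_0$. These two points are feasible and have $D=0$. Comparison with them shows that every optimum satisfies
$$0\le D(w)\le\vartheta T(w)-\epsilon|\vartheta|+O(\rho).\tag{18}$$
Thus $D(w)=O(\sqrt\rho)$. For small $\rho$, (18) also gives $T(w)>0$ at $\vartheta=\sqrt\rho$ and $T(w)<0$ at $\vartheta=-\sqrt\rho$.

**Continuity.** Suppose that, along a sequence $\rho\to0$, the optimum is unique for every $|\vartheta|\le\sqrt\rho$. At a feasible point with $\tilde p=\ell_0$, the derivative of $\tilde p$ along the segment to $\hat w$ is $\ell(\hat w)-\ell_0+O(\sqrt\rho)>0$. Every feasible point is therefore a limit of points of $\mathcal K$ with $\tilde p>\ell_0$, and each such point stays feasible under small changes of $\vartheta$.

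It follows that, for fixed $\rho$, a limit of optima along a convergent sequence of angles is optimal. By compactness and uniqueness, the optimum is continuous in $\vartheta$. Hence for each $\rho$ in the sequence, some angle has an optimum with $T(w)=0$.

Since $D(w)\to0$, every limit point of these optima lies in $\mathcal A$ and has coordinates $(\ell_0,0)$. They therefore converge to $w^0$, and the constraints $k=1,2$ are eventually slack at them.

**Contradiction.** Perturb such an optimum $u$ to $u+(d,-d)^T$, with $d\in\mathbb C$. The phase current $k=0$ is unchanged. The changes in $f$ and $p$ are
$$\Delta f=2\operatorname{Re}(\bar dF)-(\kappa-1)|d|^2,\qquad\Delta p=\operatorname{Re}(\bar dG)+2c|d|^2,$$
where $F:=V^++\kappa V^-$ and $G:=e^{j\phi}(V_g-E^-)+2c(u_1-u_2)$. As $\rho\to0$, we have $G\to G_0$ and $F\to V_g+\kappa E^-(0)=-yG_0$.

The set $\Delta p=0$ is a circle through $d=0$, with outward normal $G$ there. Its points near $0$ are feasible. On this circle,
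$$\Delta f=2\operatorname{Re}\big(\bar d(F+y_0G)\big).$$
This linear function can have a local maximum on the circle at $d=0$ only if $F+y_0G$ is a nonnegative multiple of $G$. However,
$$(F+y_0G)/G\to y_0-y<0,$$
a contradiction. An optimum always exists by compactness. So for every sufficiently small $\rho$, some angle has at least two optima. ∎

### B. Proof of Part 2

Take $E^-=-V_g$, and take $\overline P$ large enough to be redundant. Then $V^++V^-=u_1+u_2$, and
$$(\kappa-1)f=\kappa|V^++V^-|^2-|V^++\kappa V^-|^2\le\kappa\rho^2.$$
Choose $s\in(1,\kappa)$ and $\rho=(1-1/\kappa)sV_g$. The points $V^+=sV_ge^{j\theta}$, $V^-=-V^+/\kappa$ attain this bound and meet the limit $k=0$ with equality. At $\theta=0$, both $u_1$ and $u_2$ are positive, so all other constraints are slack. Every sufficiently small $\theta$ therefore gives an optimum. ∎

## Appendix C: Proofs of the Corollaries and Theorem 1

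### A. Proof of Corollary 1

Put $v:=u+e^{j\phi}E/(2c)$. By (4), the upper power limit is equivalent to $\|v\|\le W/(2c)$. Also $V^+=e^{-j\phi}V_g/(2c)+v_1$. On this ball, $|V^+|$ has the unique maximizer $v=(We^{-j\phi}/(2c),0)^T$, which is (13). It has $P=\overline P$ and $\operatorname{Re}V^+>0$, so it is feasible exactly when (3b) holds. ∎

### B. Proof of Corollary 2

For $\kappa>1$, the inequality $\Gamma>1/3$ is equivalent to
$$(\kappa-1)^2+c^2(\kappa+1)(9-\kappa)>0.$$
This is clear for $\kappa\le9$. For $\kappa>9$, the left side is at least $6\kappa+10$. So Theorem 2 applies to every $\kappa$. The feasible set is compact and independent of $\kappa$, so uniqueness implies continuity.

Let $V^\pm_\kappa$ be the optimal voltages, $U_0$ the least feasible $|V^-|$, and $M$ the greatest feasible $|V^+|^2$. Comparison with a point attaining $U_0$ gives $|V^-_\kappa|^2\le U_0^2+M/\kappa$ for $\kappa>0$.

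If $U\ge|V^-_0|$, take $\kappa=0$. Otherwise, continuity gives a $\kappa$ with $|V^-_\kappa|=U$. In both cases, any other feasible point with $|V^-|\le U$ satisfies
$$|V^+|^2<|V^+_\kappa|^2+\kappa\big(|V^-|^2-|V^-_\kappa|^2\big)\le|V^+_\kappa|^2.$$
This proves Part 1. For Part 2, take a maximizer of $J$, apply Part 1 with $U=|V^-|+\epsilon$, and let $\epsilon\to0$. ∎

### C. Proof of Theorem 1

**The balanced problem.** Apply Theorem 2 with $E^-=0$, $\kappa=0$ and $\underline P=-\infty$. This problem is invariant under $u_2\mapsto au_2$, so its unique optimum has $u_2=0$. The first row of $Hu=b$ gives
$$V^+=\frac{V_g(\mu+\tau+\bar h)}{\mu-\alpha}.$$
Here $\mu,\nu\ge0$ and $\mu-\alpha=\mu+2c\nu-1>0$. Hence $\operatorname{Re}V^+>0$, and so $\tau=0$. The first row becomes
$$(\mu+2c\nu-1)\,zI^+=(e^{-j\phi}-\nu)V_g.\tag{19}$$
In particular, $\operatorname{Im}I^+<0$.

If $\nu=0$, then $\mu>1$, the current limit binds, and $I^+=\overline Ie^{-j\phi}$. If $\nu>0$, then $P=\overline P$. In both cases $P>0$, so a lower limit $\underline P\le0$ is slack and $I^+=I^\circ$. The real and imaginary parts of (19) determine $(\mu,\nu)$ uniquely as $(\mu^\circ,\nu^\circ)$ in (6).

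The S1 point in (5) is the unique maximizer under the current limit alone. The S3 point is the unique maximizer under the upper power limit alone, by the proof of Corollary 1. Each is therefore optimal when it is feasible.

If neither is feasible, then $\mu,\nu>0$, since a zero multiplier would certify optimality with the corresponding limit removed. Both limits then bind, and $2\overline P/3=r\overline I^2+V_g\overline I\cos\psi$. This proves (5).

**Necessity.** Now let $E^-$ and $\kappa$ be as in the theorem, and suppose that $u^\circ:=(ZI^\circ,0)^T$ is optimal. The lower power limit and (3d) are slack there. The other constraints, with (3b) squared, are smooth and convex, and they hold strictly at $u=0$. The Karush–Kuhn–Tucker conditions thus give $Hu^\circ=b$ with $\mu_k,\nu\ge0$ and $\tau=0$.

The first row is (19), so $(\mu,\nu)=(\mu^\circ,\nu^\circ)$. The second row and the definitions of $\mu$ and $m$ give
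$$\bar m=-\frac{(\kappa+\nu^\circ e^{j\phi})E^-}{ZI^\circ},\qquad\mu_k=\frac{\mu^\circ+2\operatorname{Re}(a^k\bar m)}{3}.\tag{20}$$
The conditions $\mu_k\ge0$ are exactly (7).

**Sufficiency.** Assume (7). Define the $\mu_k$ by (20), and take $\nu=\nu^\circ\ge0$ and $\tau=0$. Then $Hu^\circ=b$, and complementary slackness carries over from the balanced problem.

To see that $H\succ0$, replace $(E^-,m)$ with $(\theta E^-,\theta m)$ for $0\le\theta\le1$. The multipliers stay nonnegative, and $H_\theta u^\circ=b_\theta$ throughout. The matrix $H_0$ is diagonal and positive definite. At a first singular $H_\theta$, the vector $b_\theta$ would lie in the range of a singular positive semidefinite matrix. This contradicts Lemma 1, since $\nu\ge0$ and $\theta\delta<1$.

Hence $H\succ0$, and the last step in the proof of Theorem 2 shows that $u^\circ$ is the unique optimum.

**Special stages.** In S1, $\nu^\circ=0$, $ZI^\circ=z\overline I$ and $\mu^\circ=1+V_g/(z\overline I)$, which gives Part 1.

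In S3, substitution shows that (19) is solved by $\mu^\circ=0$ and $\nu^\circ=(1+V_g/W_0)/(2c)>0$. The three real parts in (7) sum to zero, so (7) forces all of them to vanish. Since $\kappa+\nu^\circ e^{j\phi}\ne0$, this happens exactly when $E^-=0$. ∎

## References

[1] A. Camacho, M. Castilla, J. Miret, L. García de Vicuña and R. Guzman, "Positive and negative sequence control strategies to maximize the voltage support in resistive–inductive grids during grid faults," *IEEE Trans. Power Electron.*, vol. 33, no. 6, 2018.

[2] Y. Guo, B. C. Pal and R. A. Jabr, "Global optimality of inverter dynamic voltage support," arXiv:2106.16096, 2021.

[3] Y. Guo, B. C. Pal and R. A. Jabr, "Model-free optimal control of inverter for dynamic voltage support," *IEEE Trans. Power Syst.*, vol. 38, no. 6, 2023.

[4] Y. Guo, B. C. Pal and R. A. Jabr, "On the optimality of voltage unbalance attenuation by inverters," *IEEE Trans. Sustain. Energy*, vol. 13, no. 3, 2022; arXiv:2109.10974.

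[5] L. Streitmatter, T. Joswig-Jones and B. Zhang, "Geometry of the feasible output regions of grid-interfacing inverters with current limits," arXiv:2503.13788, 2025.

[6] L. Streitmatter, T. Joswig-Jones and B. Zhang, "Convexity and optimal online control of grid-interfacing converters with current limits," arXiv:2603.17135, 2026.

[7] A. Beck and Y. C. Eldar, "Strong duality in nonconvex quadratic optimization with two quadratic constraints," *SIAM J. Optim.*, vol. 17, no. 3, 2006.

[8] W. Ai, W. Liang and J. Yuan, "On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints," arXiv:2304.04174, 2023.

[9] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, no. 3, 1983.

[10] S. Burer and Y. Ye, "Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs," arXiv:1802.02688, 2018.

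[11] A. L. Wang and F. Kılınç-Karzan, "On the tightness of SDP relaxations of QCQPs," arXiv:1911.09195, 2019.
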